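\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\TV}{d_{\mathrm{TV}}}

\allowdisplaybreaks

\begin{document}

\title{\bf Logarithmic minimax rates for volatility change detection with four or more random walk covariates}
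\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests for a change in the conditional variance function of a nonparametric regression whose covariate is an exogenous random walk of dimension $d\ge4$. The regression and variance functions are bounded. Under the alternative the variance function rises everywhere by at least $\delta$, at a date bounded away from the ends of the sample. For Gaussian increments we determine the smallest detectable $\delta$ up to constants. If the date is known, it has order $(\log n)^{-2}$ for $d=4$ and $(\log n)^{-3/2}$ for $d\ge5$. If the date is unknown, the orders are $(\log n)^{-3/2}$ and $(\log n)^{-1}$. The lower bounds hold under any finite order of smoothness and rule out every polynomial rate. Yet consistent detection is possible in each of these dimensions, although the covariates before and after the change hardly overlap. Our tests need no smoothness, and they keep their rates for all standardized increments with a bounded density and a finite third moment.
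\end{abstract}

\section{Introduction}

This paper asks how small a change in the conditional variance function (volatility function) of a nonparametric regression can be detected when the covariates are integrated. Volatility functions of an integrated series were proposed by \cite{Park}. Logarithms of exchange rates and prices are commonly modelled as random walks, and several of them may enter the same model.

For stationary data, \cite{Chen} treated scale changes in a nonparametric volatility function. \cite{MohrSelk} estimated the date of a change in a regression function, allowing the covariate density to change at that date. Minimax rates are available in models without covariates. \cite{Bibinger} obtained them for jumps in a volatility that is H\"older continuous in time. \cite{Moen} obtained them for a variance change in independent observations, where an unknown date costs an iterated logarithm, as it does for a change in the mean \citep{Liu}. A separate literature deals with integrated regressors. \cite{ChanZhang} studied marked empirical processes in a univariate unit root model. The kernel methods of \cite{Karlsen} and \cite{WangPhillips} rest on recurrence or on local times, and neither is available for a random walk of dimension three or more.

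\cite{MN} test for a change in the volatility function with $d$ covariates by a sequential marked empirical process of residuals, which fluctuates on the scale $n^{-1/2}$ for every $d$. Their limit theorem requires stationary, geometrically mixing data. Their consistency argument (Remark 3.3 there) allows the covariate density to vary, and it integrates the change against a weight that measures the overlap of the covariates before and after the change. For a random walk of dimension $d\ge4$ almost no overlap is left. The expected number of close encounters between the two parts of the path has order $\log n$ for $d=4$ and is bounded for $d\ge5$; see \cite{ErdosTaylor} and \cite{Lawler}.

We determine how far any test can be carried into this setting. Suppose that the walk is Gaussian and independent of the errors, and that the regression and variance functions are bounded. Suppose that the variance function rises everywhere by at least $\delta$, at a date bounded away from the ends of the sample. Then the smallest detectable $\delta$ has the following order.
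\begin{center}
\begin{tabular}{lcc}
\toprule
 & $d=4$ & $d\ge5$\\
\midrule
date known & $(\log n)^{-2}$ & $(\log n)^{-3/2}$\\
date unknown & $(\log n)^{-3/2}$ & $(\log n)^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
Hence no modification of the test of \cite{MN} reaches a polynomial rate, whatever finite order of smoothness is assumed. On the other hand, a change at an unknown date can be detected consistently even when the number of close encounters stays bounded. Not knowing the date costs the factor $\sqrt{\log n}$. We are not aware of an earlier consistent test or minimax bound for this problem in the literature.

The proofs adapt several known ideas. The lower bound hides the change in a log-correlated Gaussian field. For an unknown date it uses a second moment calculation of the kind familiar from multiplicative chaos \citep{Kahane} and from the detection of a path in a tree \citep{AriasCastro}. The tests compare maxima of local averages at order $\log n$ time scales. These maxima are concentrated by the argument that \cite{DekkingHost} introduced for branching random walks. They are made comparable by a thinning in the spirit of \cite{Nummelin}. For $d\ge5$ a scan over all dates is too costly for our statistic, and we replace it by a search that tolerates errors, as in \cite{Rivest}.

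Section 2 introduces the model and the tests. Section 3 states the lower and upper bounds, section 4 gives a level guarantee in finite samples, and section 5 discusses what remains open. The assumptions and proofs are in the appendix.

\section{The model and test statistic}

We observe $(Y_1,\X_1),\dots,(Y_n,\X_n)$ from the model
\begin{equation}\label{model}
Y_t=m(\X_t)+\si_t(\X_t)\ep_t,\qquad \X_t=\bm\zeta_1+\dots+\bm\zeta_t\in\R^d,\qquad d\ge4 .
\end{equation}
The increments $\bm\zeta_t$ and the errors $\ep_t$ are independent standardized i.i.d.\ sequences. A constant $L\ge4$ bounds $m^2$, $\si_t^2$ and $E[\ep_1^4]$; see assumptions \textbf{(X)}, \textbf{(E)} and \textbf{(B)} in appendix A. Fix $\eta\in(0,1/2)$ and let $\cK_n=\Z\cap[\eta n,(1-\eta)n]$. For $k\in\cK_n$ and $\delta>0$ consider
\begin{align*}
H_0&:\ \si_t^2=\si_{(1)}^2\text{ for all }t,\\
H_1(k,\delta)&:\ \si_t^2=\si_{(1)}^2\text{ for }t\le k,\quad \si_t^2=\si_{(2)}^2\text{ for }t>k,\quad \si_{(2)}^2\ge\si_{(1)}^2+\delta\text{ on }\R^d .
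\end{align*}
The functions $m,\si_{(1)},\si_{(2)}$ and the error law are not specified. For a given increment law, the minimax risk with known date is
\[
\cR_n(k,\delta)=\inf_\phi\Big\{\sup_{H_0}E[\phi]+\sup_{H_1(k,\delta)}E[1-\phi]\Big\},
\]
where $\phi$ ranges over all randomized tests. The risk $\cR_n^*(\delta)$ with unknown date has $\bigcup_{k\in\cK_n}H_1(k,\delta)$ in place of $H_1(k,\delta)$. Put
\[
\kappa_n=\begin{cases}\log n,&d=4,\\ 1,&d\ge5,\end{cases}\qquad
\rho_n=\frac1{\sqrt{\kappa_n}\,(\log n)^{3/2}},\qquad
\rho_n^*=\frac1{\sqrt{\kappa_n}\,\log n}.
\]
The tests depend on tuning constants $b,H>0$ and $\gamma\in(0,1)$ and are built in four steps.

\paragraph{Blocks.} Let $w=\lceil\sqrt n\rceil$ and $\ell_j=4^jw$, and let $J$ be the largest integer with $\ell_J\le\eta n/200$. The time intervals $I_{j,a}=(a\ell_j,(a+1)\ell_j]$, $a\in\Z$, are the \emph{blocks} of level $j$, and those of level $0$ are called \emph{windows}. The \emph{core} of a window is the window itself. The core of a block of level $j\ge1$ is the union of the cores of the second and third of its four sub-blocks, so it consists of $2^j$ windows. Define
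\begin{equation}\label{M}
M(I)=\max\Big\{\frac1w\sum_{t\in I'}Y_t^2:\ I'\text{ is a window in the core of }I\Big\}.
\end{equation}
For $1\le j\le J$ we call $I_{j,a}$ a \emph{comparison block} if $a\equiv0\pmod4$ and $I_{j,a}\subset(\eta n/2,n]$. We call it a \emph{search block} if $a\equiv3\pmod4$.

\paragraph{Thinning.} Draw $\bm U$ uniformly from $[0,\sqrt{\ell_J})^d$, independently of the data. The \emph{cells} of level $j$ are the cubes $\bm y+[0,\sqrt{\ell_j})^d$ with corners $\bm y\in\bm U+\sqrt{\ell_j}\,\Z^d$. Let $(t_0,t_3]$ be a comparison block of level $j$, and let $t_1$ and $t_2$ be the first and last integer in its core. The three gaps $t_i-t_{i-1}$ lie in $[\ell_j/4,\ell_j/2]$. The block is \emph{retained} in a cell of level $j$ if $\X_{t_0},\X_{t_1},\X_{t_2},\X_{t_3}$ all lie in that cell and an independent uniform variable on $[0,1]$, the \emph{coin} of the block, is smaller than
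\begin{equation}\label{coin}
\exp\Big(\sum_{i=1}^3\frac{|\X_{t_i}-\X_{t_{i-1}}|^2}{2(t_i-t_{i-1})}-6d\Big)\in[e^{-6d},1].
\end{equation}

\paragraph{Matching.} A \emph{guide} is a sequence $\bm k=(k_J,\dots,k_1)$ of proposed dates, where $k_j$ is a function of the observations in the cores of the search blocks of level at least $j$. A comparison block of level $j$ is \emph{left} if it lies in $(0,k_j-8\ell_j]$ and \emph{right} if it lies in $(k_j+8\ell_j,n]$. In each cell, match the retained left blocks one to one with the retained right blocks, in chronological order, until one kind runs out. List the resulting pairs $(I^-,I^+)$ by decreasing level, and within a level by the position of the left block $I^-$. Keep the first $N=\lceil b\kappa_n\log n\rceil$ pairs, or all if there are fewer, and put
\[
S_n(\bm k)=\sum_{\text{kept pairs}}\psi\big(M(I^+)-M(I^-)\big),\qquad
\psi(x)=\max\{-1,\min\{1,x/\tau\}\},\qquad \tau=\frac H{\log n}.
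\]
Given a finite family $\cG$ of guides, we reject $H_0$ at level $\alpha$ if
\begin{equation}\label{test}
\max_{\bm k\in\cG}S_n(\bm k)>1+\sqrt{2N\log(|\cG|/\alpha)} .
\end{equation}

\paragraph{Guides.} If the date $k$ is known, $\cG$ contains only the constant guide $(k,\dots,k)$. If it is unknown and $d=4$, then $\cG$ contains the constant guides for all $k\in\cK_n$.

If it is unknown and $d\ge5$, we search for it. Start from some $k_{J+1}\in16\ell_J\Z\cap[0,n]$. Given $k_{j+1}$, let $I_i$ be the search block of level $j$ that ends at $k_{j+1}+4i\ell_j$, for $i=-8,\dots,9$. Choose one index $i$ and put $k_j=k_{j+1}+4i\ell_j$. The \emph{default} choice is the smallest $i$ with
\begin{equation}\label{rule}
M(I_i)>M(I_{-8})+\tau/4,
\end{equation}
and $i=0$ if there is none or if one of the blocks is not contained in $(0,n]$. A member of $\cG$ is specified by the starting value, a set of at most $\gamma J$ levels, and a prescribed index at each of these levels. It uses the default at all other levels.

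\medskip
The motivation is as follows. Under $H_0$, two blocks retained in one cell have almost the same law, whatever $m$ and $\si_{(1)}$ are. Each level supplies about $\kappa_n$ pairs. The expected value of (\ref{M}) is bounded and essentially increasing in the level. So it grows by $O(1/\log n)$ at a typical level, which forces two matched maxima to agree up to $O(1/\log n)$. A change therefore moves a typical summand by about $\delta\log n$, whereas the sum has fluctuations of order $\sqrt N$.

\section{Asymptotic results}

Write $\|g\|_{C^q}$ for the largest supremum norm of a partial derivative of $g$ of order at most $q$.

\begin{Theorem}\label{lower}
Assume model (\ref{model}) with standard normal increments. For all $q\in\N$ and $\beta\in(0,1)$ there is $\lambda>0$, depending only on $d,\eta,q,\beta$, such that

{\bf (i)} $\displaystyle\liminf_{n\to\infty}\min_{k\in\cK_n}\cR_n(k,\lambda\rho_n)\ge1-\beta$,

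{\bf (ii)} $\displaystyle\liminf_{n\to\infty}\cR_n^*(\lambda\rho_n^*)\ge1-\beta$.

\noindent Both bounds remain true if the hypotheses are restricted to $m=0$, standard normal errors, $\|\si_{(1)}^2-2\|_{C^q}\le1$ and a constant difference $\si_{(2)}^2-\si_{(1)}^2$.
\end{Theorem}

\begin{Theorem}\label{upper}
Assume model (\ref{model}) with \textbf{(X)}, \textbf{(E)} and \textbf{(B)}, and let $\alpha\in(0,1)$. There are constants $b,H,\gamma,A$, depending only on $d,\eta,L,\alpha$, and an integer $n_0$, depending in addition on the increment law, with the following properties. For $n\ge n_0$ the tests (\ref{test}) have level $\alpha$, and for every $k\in\cK_n$

{\bf (i)} the test for the known date $k$ has power at least $1-\alpha$ under $H_1(k,A\rho_n)$,

{\bf (ii)} the test for an unknown date has power at least $1-\alpha$ under $H_1(k,A\rho_n^*)$.
\end{Theorem}

Both theorems are proved in appendix B. As the risks are nonincreasing in $\delta$, they identify the minimax rates.

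\begin{Corollary}
Let the increments in (\ref{model}) be standard normal, and let $\delta_n\in(0,1]$. Uniformly in $k\in\cK_n$, the risk $\cR_n(k,\delta_n)$ tends to $1$ if $\delta_n/\rho_n\to0$ and to $0$ if $\delta_n/\rho_n\to\infty$. The same holds for $\cR_n^*(\delta_n)$ with $\rho_n^*$ in place of $\rho_n$.
\end{Corollary}

\begin{Remark}
The lower bounds allow the test to know $m$, the error law, the size of the change and a bound on $q$ derivatives of the variance function. The upper bounds use none of this information. It can therefore improve only the constants.
\end{Remark}

\begin{Remark}
A scale change $\si_{(2)}^2=(1+\delta)\si_{(1)}^2$ with $\si_{(1)}^2\ge1$ belongs to $H_1(k,\delta)$. A uniform decrease of the variance function is detected at the same rates if $Y_t^2$ is replaced by $-Y_t^2$ in (\ref{M}). The proof is unchanged, with $-g$ in place of the function $g$ used there.
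\end{Remark}

\section{Finite sample properties}

For a Gaussian walk the thinning is exact, and the level requires neither asymptotics nor boundedness.

\begin{Proposition}\label{exact}
Let the increments in (\ref{model}) be standard normal, and let the errors be i.i.d.\ and independent of the walk. Under $H_0$ the test (\ref{test}) rejects with probability at most $\alpha$. This holds for every $n$ with $J\ge1$, all measurable $m$ and $\si_{(1)}$, all tuning constants and every finite family of guides.
\end{Proposition}

The power statements are of a theoretical nature. The thinning discards most blocks and only a power of $\log n$ many pairs is used, so our constants $A$ and $n_0$ are very large. The tests show that Theorem \ref{lower} is sharp, and we do not propose them for samples of ordinary size.

\section{Concluding remarks}

With four or more Gaussian random walk covariates, a uniform rise of a bounded volatility function can be detected at the logarithmic rates above and at no faster ones. A version of the test of \cite{MN} with a polynomial rate thus needs a restriction other than a finite order of smoothness.

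We have not treated $d\le3$, changes whose sign varies with the covariate, unbounded functions, or feedback from the errors to the covariates. Our lower bounds are proved for Gaussian increments only. It would be interesting to know whether, for $d\ge5$ and an unknown date, the risk passes from $1$ to $0$ at a single value of $\delta\log n$.

\appendix

\section{Assumptions}

\begin{enumerate}
\item[\textbf{(X)}] The $\bm\zeta_t$ are i.i.d.\ with mean zero, identity covariance matrix, $E|\bm\zeta_1|^3<\infty$ and a bounded density. Their law does not depend on $n$.
\item[\textbf{(E)}] The $\ep_t$ are i.i.d.\ and independent of $(\bm\zeta_t)$, with $E[\ep_1]=0$, $E[\ep_1^2]=1$ and $E[\ep_1^4]\le L$.
\item[\textbf{(B)}] The functions $m,\si_{(1)},\si_{(2)}$ are measurable, and their squares are bounded by $L$.
\end{enumerate}
The error law and the three functions may depend on $n$.

\section{Proofs}

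The letters $c,C$ denote positive constants that depend only on $d,\eta,L$ and, in the first subsection, on $q$. We write $B(\bm x,r)$ for a closed Euclidean ball and $\TV$ for total variation distance.

\subsection{The lower bounds}

In this subsection the increments are standard normal. Let $J_0=\lfloor\log_4n\rfloor$ and $r_j=2^{-j}\sqrt n$ for $0\le j\le J_0$, so that $1\le r_{J_0}<2$. Let $\ph\ge0$ be the tensor product cardinal B-spline of degree $q+1$. It has $q$ continuous derivatives and support $[0,q+2]^d$. For $\bm z\in\Z^d$ let $\ph_{j,\bm z}(\bm x)=\ph(\bm x/r_j-\bm z)$, with support $Q_{j,\bm z}$. We use the standard identities
\begin{equation}\label{spline}
\sum_{\bm z}\ph_{j,\bm z}=1,\qquad
\ph_{j-1,\bm y}=\sum_{\bm z}\mu_{\bm z-2\bm y}\,\ph_{j,\bm z},\qquad
\sum_{\bm y}\mu_{\bm z-2\bm y}=1,
\end{equation}
where $\mu_{\bm z}=\prod_{i=1}^d2^{-q-1}\binom{q+2}{z_i}\ge0$. If $\mu_{\bm z-2\bm y}>0$, then $Q_{j,\bm z}\subset Q_{j-1,\bm y}$. The larger cube has diameter $C_0r_j$, where $C_0=2\sqrt d\,(q+2)$.

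Let $\cI$ be the finite set of indices $(j,\bm z)$ for which $Q_{j,\bm z}$ meets $[-n,n]^d$. The first lemma writes the step $I\{t>k\}$ as a function of $\X_t$, up to a few exceptions. Apart from the coarsest scale, it uses only splines that are close to both parts of the path.

\begin{Lemma}\label{interp}
Suppose that $\X_1,\dots,\X_n\in[-n,n]^d$, and let $k\in\cK_n$. There is $h^k\in[-1,1]^{\cI}$, determined by $k$ and the path, such that $u^k=\sum_{\cI}h^k_{j,\bm z}\ph_{j,\bm z}$ has the following properties.
\begin{enumerate}
\item[(i)] $u^k(\X_t)\in[0,1]$ for all $t\le n$. Moreover $u^k(\X_t)=I\{t>k\}$, unless $t\le k$ and $|\X_t-\X_{t'}|\le2C_0$ for some $t'\in(k,n]$.
\item[(ii)] If $h^k_{j,\bm z}\ne0$, then $Q_{j,\bm z}\subset B(\X_{t'},C_0r_j)$ for some $t'\in(k,n]$. If also $j\ge1$, then $Q_{j,\bm z}\subset B(\X_t,C_0r_j)$ for some $t\le k$.
\end{enumerate}
\end{Lemma}

\begin{proof}
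Let $\chi_{j,\bm z}=1$ if $Q_{j,\bm z}$ contains one of $\X_{k+1},\dots,\X_n$, and $\chi_{j,\bm z}=0$ otherwise. Put $v_j=\sum_{\bm z}\chi_{j,\bm z}\ph_{j,\bm z}$. By (\ref{spline}), $v_{J_0}$ has the properties in (i), and
\[
v_{J_0}=\sum_{\bm z}\chi_{0,\bm z}\ph_{0,\bm z}+\sum_{j=1}^{J_0}\sum_{\bm z}\Big(\chi_{j,\bm z}-\sum_{\bm y}\mu_{\bm z-2\bm y}\chi_{j-1,\bm y}\Big)\ph_{j,\bm z}.
\]
Let $h^k_{j,\bm z}$ be the coefficient in this expansion if $Q_{j,\bm z}$ meets the path, and zero otherwise. Then $u^k=v_{J_0}$ on the path, which gives (i).

Assertion (ii) is clear for $j=0$. Let $j\ge1$. If $\chi_{j,\bm z}=1$, then $\chi_{j-1,\bm y}=1$ whenever $\mu_{\bm z-2\bm y}>0$, and the coefficient vanishes. Thus $h^k_{j,\bm z}\neq0$ implies $\chi_{j,\bm z}=0$. In that case $Q_{j,\bm z}$ contains some $\X_t$ with $t\le k$, and it lies in a cube $Q_{j-1,\bm y}$ with $\chi_{j-1,\bm y}=1$.
\end{proof}

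We set $h^k=0$ if the path leaves $[-n,n]^d$, an event whose probability tends to zero.

\begin{Lemma}\label{inner}
For $k\in\cK_n$ let $Z_k$ be the smallest number such that
\[
|\langle h^k,h^{k'}\rangle|\le Z_k\,\kappa_n\log\frac{en}{1+|k-k'|}\qquad\text{for all }k'\in\cK_n .
\]
Then $P(Z_k>x)\le C/x$ for all $x>0$.
\end{Lemma}

\begin{proof}
Take independent Brownian motions $\bm W^\pm$ with $\bm W^\pm_s=\X_{k\pm s}-\X_k$ at the integers $s\ge0$ with $1\le k\pm s\le n$. For $u,r>0$ let $V(u,r)$ be $r^{-d}$ times the volume of
\[
\bigcup_{u/4<\max(s,s')\le u}B(\bm W^-_s,r)\cap B(\bm W^+_{s'},r).
\]
Let $V_0(u)=(1+u^{-1/2}\max_{s\le u}|\bm W^+_s|)^d$. By Brownian scaling the sequence
\[
\xi_i=V_0(4^{-i}n)+\sum_{l=1}^{J_0}V\big(4^{-i}n,\,C_02^{-i-l}\sqrt n\big),\qquad i\ge0,
\]
is stationary.

We first show that $E\xi_0\le C\kappa_n$. After hitting $B(\bm x,r)$, a Brownian motion $\bm W$ spends on average at least $cr^2$ of the next $r^2$ time units in $B(\bm x,2r)$. By the strong Markov property,
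\[
P\big(\bm W\text{ hits }B(\bm x,r)\text{ during }[u',u]\big)\le Cr^{-2}\int_{u'}^{u+r^2}P(|\bm W_s-\bm x|\le2r)\,ds .
\]
Let $r^2\le C_0^2u$. For $u'=u/4$ the right side is at most $Cr^{d-2}u^{1-d/2}$. For $u'=0$ its integral over $\bm x$ is at most $Cr^{d-2}u$. Independence of $\bm W^\pm$ gives $EV(u,r)\le C(r^2/u)^{(d-4)/2}$, and hence $E\xi_0\le C+C\sum_{l\le J_0}2^{-l(d-4)}\le C\kappa_n$.

Next we count the indices with $h^k_{j,\bm z}h^{k'}_{j,\bm z}\ne0$. There are at most $CV_0(n)$ with $j=0$. For $j\ge1$, Lemma \ref{interp}(ii) gives times $k-s\le\min(k,k')$ and $k+s'>\max(k,k')$ such that
\[
Q_{j,\bm z}-\X_k\subset B(\bm W^-_s,C_0r_j)\cap B(\bm W^+_{s'},C_0r_j).
\]
Define $i\ge0$ by $4^{-i-1}n<\max(s,s')\le4^{-i}n$. Since $s+s'\ge1+|k-k'|$, we have
\[
i\le i^*:=\Big\lfloor\log_4\frac{2n}{1+|k-k'|}\Big\rfloor .
\]
The cubes $Q_{j,\bm z}$ with a given $j$ have bounded overlap. So for given $j$ and $i<j$ there are at most $CV(4^{-i}n,C_0r_j)$ values of $\bm z$. The case $i\ge j$ occurs only if $j\le i^*$, and for at most $CV_0(4^{-j}n)$ values of $\bm z$. Therefore
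\[
|\langle h^k,h^{k'}\rangle|\le C\sum_{i=0}^{i^*}\xi_i\le C(1+i^*)\,\xi^*,\qquad \xi^*=\sup_{p\ge1}\frac1p\sum_{i=0}^{p-1}\xi_i .
\]
Thus $Z_k\le C\xi^*/\kappa_n$. The maximal ergodic inequality for nonnegative stationary sequences, $P(\xi^*>x)\le E\xi_0/x$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\theta$ be standard normal in $\R^{\cI}$ and independent of the walk, and put
\[
G_\theta=\frac a{\log n}\sum_{\cI}\theta_{j,\bm z}\,\ph_{j,\bm z}.
\]
The support of $G_\theta$ is covered by $Cn^d$ unit cubes, and each of them meets at most $C\log n$ of the sets $Q_{j,\bm z}$. We have $Ee^{|\theta_{j,\bm z}|}\le4$. By Markov's inequality, the sum of the corresponding $|\theta_{j,\bm z}|$ exceeds a suitable multiple of $\log n$ with probability at most $n^{-d-1}$. Since all $r_j\ge1$, we can fix $a=a(d,q)>0$ such that $P(\|G_\theta\|_{C^q}\le1)\to1$.

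Let $\delta$ be $\lambda\rho_n$ or $\lambda\rho_n^*$. Given the walk, let $P_\theta$ and $P_{\theta,k}$ be the laws under which the $Y_t$ are independent centered normal variables with variances
\[
\max\{1,2+G_\theta(\X_t)\}\qquad\text{and}\qquad\max\{1,2+G_\theta(\X_t)+\delta I\{t>k\}\},
\]
respectively. If $\|G_\theta\|_{C^q}\le1$ and $\delta\le1$, they belong to the restricted hypotheses of the theorem.

Put $s^k=(\delta\log n/a)h^k$, so that $G_{\theta+s^k}=G_\theta+\delta u^k$. Suppose that the path stays in $[-n,n]^d$. Then the variances under $P_{\theta+s^k}$ and $P_{\theta,k}$ differ only at the exceptional times of Lemma \ref{interp}(i), and there by at most $\delta$. Each such time adds at most $\delta^2$ to the Kullback--Leibler divergence. The expected number of these times is at most
\[
\sum_{t\le k<t'\le n}P(|\X_{t'}-\X_t|\le2C_0)\le C\sum_{s=1}^ns^{1-d/2}\le C\kappa_n .
\]
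Pinsker's inequality gives $E\sup_\theta\TV(P_{\theta+s^k},P_{\theta,k})\le C\delta\sqrt{\kappa_n}+o(1)=o(1)$, uniformly in $k$.

Given the walk, $\theta+s^k$ has law $\cN(s^k,\mathrm{Id})$, and the kernel $\theta\mapsto P_\theta$ does not increase total variation. Let $\pi$ be a probability vector on $\cK_n$. Averaging over $\theta$ and $k\sim\pi$, we see that for every test the two maximal error probabilities, over $H_0$ and over the alternatives with $\pi_k>0$, add up to at least
\begin{equation}\label{reduction}
1-E\,\TV\Big(\cN(0,\mathrm{Id}),\sum_k\pi_k\,\cN(s^k,\mathrm{Id})\Big)-o(1).
\end{equation}
Call $k$ \emph{regular} if $Z_k\le1/\lambda$. This depends only on the walk, and it fails with probability at most $C\lambda$ by Lemma \ref{inner}.

(i) Take $\delta=\lambda\rho_n$, and let $\pi$ be the point mass at $k$. The distance in (\ref{reduction}) is at most $|s^k|$. For regular $k$,
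\[
|s^k|^2\le(\delta\log n/a)^2Z_k\kappa_n\log(en)\le C\lambda .
\]
So (\ref{reduction}) is at least $1-C\sqrt\lambda-o(1)$ for $\lambda\le1$.

(ii) Take $\delta=\lambda\rho^*_n$ with $\epsilon:=\lambda/a^2\le1/2$, and let $\pi$ be uniform. Let $\Lambda_k$ be the density of $\cN(s^k,\mathrm{Id})$ with respect to $\cN(0,\mathrm{Id})$. For regular $k$ and any $k'$, integration over $\theta$ gives
\[
E_\theta[(\Lambda_k-1)(\Lambda_{k'}-1)]=e^{\langle s^k,s^{k'}\rangle}-1\le\Big(\frac{en}{1+|k-k'|}\Big)^\epsilon-1 .
\]
It follows that
\[
E_\theta\Big[\Big(\frac1{|\cK_n|}\sum_{k\text{ regular}}(\Lambda_k-1)\Big)^2\Big]\le\frac{2n}{|\cK_n|}\int_0^1\big((e/x)^\epsilon-1\big)\,dx\le C\lambda .
\]
The distance in (\ref{reduction}) is therefore at most $C\sqrt\lambda$ plus the proportion of dates that are not regular. Again (\ref{reduction}) is at least $1-C\sqrt\lambda-o(1)$. In both cases it remains to choose $\lambda$ small.
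\end{proof}

\subsection{The upper bounds}

From now on we assume \textbf{(X)}, \textbf{(E)} and \textbf{(B)}. Statements hold for large $n$, uniformly in $k$, the functions and the error law. The meaning of ``large'' and the $O$-terms may depend on the increment law and the tuning constants, but $c$ and $C$ do not.

Let $p_t$ be the density of $\X_t$ and $\bar p_t$ that of $\cN(0,t\,\mathrm{Id})$. Under \textbf{(X)} the local limit theorem \citep[Theorem 19.2]{BR} gives
\begin{equation}\label{llt}
\sup_{\bm x}|p_t(\bm x)-\bar p_t(\bm x)|=O(t^{-(d+1)/2}).
\end{equation}
In particular $p_t\le Ct^{-d/2}$ for $t\ge w$, and for all $t$ and $j$
\begin{equation}\label{conc}
\sup_{\bm x}P\big(|\X_t-\bm x|^2\le d\ell_j\big)\le C\min\{1,(\ell_j/t)^{d/2}\}.
\end{equation}

Consider a block of level $j$, with first and last core times $t_1,t_2$. Let $\nu_{j,\bm y}$ be the following law of a path of $t_2-t_1$ steps. Its two endpoints are independent and uniform on $\bm y+[0,\sqrt{\ell_j})^d$, and between them it is the walk conditioned on these endpoints.

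Let $\cH_j$ be the $\sigma$-field generated by
\begin{itemize}
\item the $(Y_t,\X_t)$ with $t$ outside the interiors $(t_0,t_3)$ of the comparison blocks of level $j$,
\item $\bm U$ and the coins of all higher levels,
\item the indicators of retention at level $j$.
\end{itemize}
These $\sigma$-fields need not be nested.

\begin{Lemma}\label{structure}
Fix a guide $\bm k$.
\begin{enumerate}
\item[(i)] The list of kept pairs of level $j$, with their cells, is $\cH_j$-measurable. So are the kept pairs, cells and summands of all higher levels.
\item[(ii)] Given $\cH_j$, the observations inside different comparison blocks of level $j$ are independent. The errors there keep their law and are independent of the covariates. For a block retained in the cell with corner $\bm y$, the law of $(\X_{t_1},\X_{t_1+1},\dots,\X_{t_2})$ is within total variation $O(n^{-1/4})$ of $\nu_{j,\bm y}$. It equals $\nu_{j,\bm y}$ for normal increments.
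\item[(iii)] Let $f_j$ be deterministic functions. Suppose that the summand of each kept pair of level $j$ and corner $\bm y$ has conditional mean at least $f_j(\bm y)$ given $\cH_j$. Then for $x>0$
\[
P\Big(S_n(\bm k)<\sum_{\text{kept pairs}}f_j(\bm y)-\sqrt{2Nx}\Big)\le e^{-x}.
\]
The same assertion holds with the signs of all summands reversed.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) A core of level greater than $j$ lies in blocks $I_{j,a}$ with $a\equiv1,2\pmod 4$. The search blocks of level $j$ have $a\equiv3$. Endpoints of blocks of level at least $j$ are multiples of $\ell_j$. None of these times is interior to a comparison block of level $j$. The objects in (i) depend only on the observations at these times and on the other generators of $\cH_j$.

(ii) Condition first on all generators except the retention indicators. By the Markov property the interiors are independent bridges with independent errors. Each indicator then depends only on its own bridge and coin, so independence survives the further conditioning. The factor (\ref{coin}) cancels the Gaussian transition densities. Hence, for a retained block, $(\X_{t_1},\X_{t_2})$ has a density on the square of the cell that is proportional to
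\[
\prod_{i=1}^3\frac{p_{t_i-t_{i-1}}(\bm x_i-\bm x_{i-1})}{\bar p_{t_i-t_{i-1}}(\bm x_i-\bm x_{i-1})},\qquad \bm x_0=\X_{t_0},\quad\bm x_3=\X_{t_3}.
\]
Here $t_i-t_{i-1}\ge\ell_j/4\ge\sqrt n$ and $|\bm x_i-\bm x_{i-1}|^2\le d\ell_j$. By (\ref{llt}) the product is $1+O(n^{-1/4})$ uniformly, and it is $1$ for normal increments. Retention does not alter the bridge between $t_1$ and $t_2$.

(iii) Let $\vartheta>0$. Let $\Pi_j$ be the product, over the kept pairs of level $j$, of
\[
\exp\big(\vartheta f_j(\bm y)-\vartheta\,\psi(M(I^+)-M(I^-))-\vartheta^2/2\big).
\]
Hoeffding's lemma and (ii) give $E[\Pi_j|\cH_j]\le1$. By (i),
\[
E[\Pi_1\cdots\Pi_J]\le E[\Pi_2\cdots\Pi_J]\le\dots\le1 .
\]
At most $N$ pairs are kept, so Markov's inequality with $\vartheta=\sqrt{2x/N}$ proves the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exact} and of the level in Theorem \ref{upper}]
Suppose that $H_0$ holds. If two blocks have independent covariate paths with law $\nu_{j,\bm y}$ and independent errors, then their values of $M$ are i.i.d. The function $\psi$ is odd and bounded. By Lemma \ref{structure}(ii), each summand therefore has conditional mean zero for normal increments. In general its conditional mean is $O(n^{-1/4})$, which is at most $1/N$ for large $n$. Apply Lemma \ref{structure}(iii) with reversed signs and $x=\log(|\cG|/\alpha)$, and sum over $\cG$.
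\end{proof}

Now fix $k\in\cK_n$. A \emph{couple} of level $j$ consists of two comparison blocks of that level, one ending at $k-s$ and one beginning at $k+s'$, where $s,s'\ge0$. Its \emph{displacement} is $\bm D=\X_{k+s'}-\X_{k-s}$. It is \emph{successful} if both blocks are retained in the same cell, which requires $|\bm D|^2\le d\ell_j$.

For $v\ge2$ put $K(v)=\log v$ if $d=4$ and $K(v)=1$ if $d\ge5$. Then $\sum_{1\le a,a'\le v}(a+a')^{-d/2}$ lies between $cK(v)$ and $CK(v)$. Since $s$ and $s'$ run through progressions of step $4\ell_j$, (\ref{conc}) yields
\begin{equation}\label{first}
\sum_{\text{couples of level }j}P(|\bm D|^2\le d\ell_j)\le C\kappa_n .
\end{equation}
The \emph{offset} $\bm O=(\X_k-\bm U)\bmod\sqrt{\ell_J}$ is uniform and independent of the walk. Success of a couple depends only on $\bm O$, its two coins, and the increments from the beginning of its first block to the end of its second.

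Let $N^-_{j,\bm y}$ and $N^+_{j,\bm y}$ be the numbers of blocks of level $j$ that are retained in the cell with corner $\bm y$ and lie in $(0,k-16\ell_j]$ and $(k+16\ell_j,n]$, respectively.

\begin{Lemma}\label{count}
For every $\beta>0$ there is $b=b(d,\eta,\beta)>0$ such that, for large $n$,
\[
P\Big(\sum_{j,\bm y}\min\{N^-_{j,\bm y},N^+_{j,\bm y}\}\ge b\kappa_n\log n\Big)\ge1-\beta .
\]
\end{Lemma}

\begin{proof}
Summing over $j$ and $\bm y$, put $\Gamma=\sum N^-N^+$ and $\Gamma'=\sum N^-N^+(N^-+N^+)$. The Cauchy--Schwarz inequality gives $\sum\min\{N^-,N^+\}\ge\Gamma^2/\Gamma'$ when $\Gamma>0$.

Up to a factor $2$, $\Gamma'$ counts successful couples together with a third block retained in the same cell, at least as far from $k$ as the member of the couple on its side. The increment of the walk between the inner endpoints of these two blocks is independent of $\bm D$. The probabilities that it has norm at most $\sqrt{d\ell_j}$ have a bounded sum over the third block, by (\ref{conc}) and $d>2$. With (\ref{first}) we obtain $E\Gamma'\le C\kappa_n\log n$. It therefore suffices to find $b'>0$ with $P(\Gamma<b'\kappa_n\log n)\le\beta/2$.

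Fix $p\in\N$. Put $v=n^{1/(5p)}$ and $T_i=\lfloor(\eta n/8)v^{-2i}\rfloor$ for $0\le i\le p$. For $i<p$, let $\Gamma_i$ count the successful couples contained in $[k-T_i,k+T_i]$ with
\[
T_i/v\le\ell_j\le T_i/100,\qquad s,s'\ge16\ell_j .
\]
For large $n$ all these levels lie between $1$ and $J$, and $\Gamma\ge\Gamma_i$. Let $\cF_i$ be generated by $\bm O$ and by the increments and coins in $(k-T_{i+1},k+T_{i+1}]$. Then $\Gamma_{i+1},\dots,\Gamma_{p-1}$ are $\cF_i$-measurable. By Markov's inequality the event
\[
E_i=\{|\X_{k+T_{i+1}}-\X_{k-T_{i+1}}|^2\le T_i/v\}\in\cF_i
\]
has probability at least $1-C/v$. Write $\mu=K(v)\log v$. We claim that, with constants that do not depend on $p$,
\begin{equation}\label{moments}
E[\Gamma_i|\cF_i]\ge c\mu\quad\text{on }E_i,\qquad E[\Gamma_i^2|\cF_i]\le C\mu^2 .
\end{equation}

For the first bound take one of the couples, say with $s\le s'$. Note that $s\ge2T_{i+1}$. With conditional probability at least $1/2$ we have $|\X_{k-s}-\X_{k-T_{i+1}}|^2\le2ds$. On $E_i$ the cell of $\X_{k-s}$ is then within $C\sqrt{s'}$ of $\X_{k+T_{i+1}}$. By (\ref{llt}), $\X_{k+s'}$ falls into this cell with probability at least $c(\ell_j/s')^{d/2}$. Given this, both blocks are retained with probability at least $c$, by (\ref{llt}) and (\ref{coin}). Summing over the couples gives at least $c\sum_jK(T_i/\ell_j)\ge c\mu$.

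For the second bound take two couples with parameters $(j,s,s')$ and $(\tilde\jmath,u,u')$, ordered so that $s+s'\le u+u'$. Put $D_0=|s-u|+|s'-u'|$. At least half of the increments in the first displacement are independent of $\cF_i$. At least $D_0/2$ of the increments in the second displacement occur neither in the first nor in $\cF_i$. By (\ref{conc}), the conditional probability that both couples succeed is at most
\[
C\Big(\frac{\ell_j}{s+s'}\Big)^{d/2}\min\Big\{1,\Big(\frac{\ell_{\tilde\jmath}}{D_0}\Big)^{d/2}\Big\}.
\]
The last factor sums to at most $CK(v)$ over $u,u'$, and to at most $C\mu$ over $\tilde\jmath,u,u'$. The first factor sums to at most $C\mu$ over $j,s,s'$. This proves (\ref{moments}).

The Paley--Zygmund inequality now gives $P(\Gamma_i\ge c\mu|\cF_i)\ge c$ on $E_i$. Conditioning successively on $\cF_0,\dots,\cF_{p-1}$ yields
\[
P(\Gamma<c\mu)\le(1-c)^p+Cp/v .
\]
Choose $p$ with $(1-c)^p\le\beta/4$, and note that $\mu\ge(5p)^{-2}\kappa_n\log n$.
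\end{proof}

Let $g=m^2+\si_{(1)}^2$, so that $|g|\le2L$. Define $\bar M(I)$ as in (\ref{M}), with $g(\X_t)$ in place of $Y_t^2$. Let $\Delta_j(\bm y)$ be the expected absolute difference of two independent copies of $\bar M$ under $\nu_{j,\bm y}$. The next lemma shows that these fluctuations are summable over the levels. Its first step is the argument of \cite{DekkingHost}.

\begin{Lemma}\label{spread}
There are numbers $\omega_j\ge0$, which depend on $g$, with $\sum_{j=1}^J\omega_j\le C$ and the following properties. For $R>0$ there is a constant $C_R$, depending only on $R,d,\eta$, such that
\begin{enumerate}
\item[(i)] $n^{-d/2}\int_{|\bm y|\le R\sqrt n}\Delta_j(\bm y)\,d\bm y\le C_R\,\omega_j$,
\item[(ii)] $E\big[|\bar M(I_{j,a})-\bar M(I_{j,a+1})|\,I\{|\X_{a\ell_j}|\le R\sqrt n\}\big]\le C_R\,\omega_j$ whenever $a\ell_j\ge\eta n/2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\X'_t=\X'_0+\X_t$, where $\X'_0\sim\cN(0,n\,\mathrm{Id})$ is independent of the walk. Let $M'_{j,a}$ be $\bar M(I_{j,a})$ computed from $\X'$, and put $\omega_j=E|M'_{j,1}-M'_{j,2}|$. Since $\TV(\X'_t,\X'_0)\le E|\X_t|/\sqrt n$, we have
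\[
|EM'_{j,a}-EM'_{j,0}|\le C\sqrt{\ell_j/n},\qquad a=1,2 .
\]
By the definition of the core, $M'_{j+1,0}=\max\{M'_{j,1},M'_{j,2}\}$. The identity $|x-y|=2\max\{x,y\}-x-y$ gives
\[
\omega_j\le2\big(EM'_{j+1,0}-EM'_{j,0}\big)+C\sqrt{\ell_j/n}.
\]
The first term telescopes and the second is geometric in $j$, so $\sum_j\omega_j\le C$.

For $t\le n$ the density $E[\bar p_n(\bm x-\X_t)]$ of $\X'_t$ is at least $c_Rn^{-d/2}$ on the ball $|\bm x|\le(R+\sqrt d)\sqrt n$. The density of $\X_{a\ell_j}$ is at most $Cn^{-d/2}$. On this ball it is therefore at most $C_R$ times the density of $\X'_{\ell_j}$. The later increments have the same law, and (ii) follows.

For (i), let $\bm x_1,\dots,\bm x_4$ denote the positions of $\X'$ at the first and last core times of $I_{j,1}$ and of $I_{j,2}$. Given them, the two cores are traversed by independent bridges. Let $F(\bm x_1,\dots,\bm x_4)$ be the conditional mean of $|M'_{j,1}-M'_{j,2}|$. Then $\Delta_j(\bm y)$ is the average of $F$ over the fourth power of the cube $\bm y+[0,\sqrt{\ell_j})^d$. Let $\mathcal S$ be the set where $|\bm x_1|\le(R+\sqrt d)\sqrt n$ and all mutual distances are at most $\sqrt{d\ell_j}$. Integrating first over $\bm y$ gives
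\[
\int_{|\bm y|\le R\sqrt n}\Delta_j(\bm y)\,d\bm y\le\ell_j^{-3d/2}\int_{\mathcal S}F .
\]
The gaps between the four times lie in $[\ell_j/4,\ell_j]$. By (\ref{llt}) the joint density of the four positions is at least $c_Rn^{-d/2}\ell_j^{-3d/2}$ on $\mathcal S$. The right side is thus at most $C_Rn^{d/2}\omega_j$.
\end{proof}

\begin{proof}[Proof of the power in Theorem \ref{upper}]
Let $\beta=\alpha/5$, take $b$ from Lemma \ref{count}, and assume $H_1(k,\delta)$ with $\delta\le\tau/2$. By Doob's inequality we can fix $R=R(d,\beta)$ such that
\[
\Omega=\Big\{\max_{t\le n}|\X_t|\le(R-\sqrt d)\sqrt n\Big\}
\]
has probability at least $1-\beta$.

\medskip\noindent\emph{The errors.} For a block $I$ of level $j\le J$, let $e(I)$ be the largest absolute average of $Y_t^2-m^2(\X_t)-\si_t^2(\X_t)$ over a window of its core. Given the walk, these terms are independent and centered, with bounded variance. Since $2^j\le n^{1/4}$,
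\begin{equation}\label{noise}
E[e(I)\,|\,\X_1,\dots,\X_n]\le(C2^j/w)^{1/2}\le Cn^{-1/8}.
\end{equation}
Furthermore
\begin{equation}\label{shift}
|M(I)-\bar M(I)|\le e(I)\ \text{ if }I\subset(0,k],\qquad
M(I)\ge\bar M(I)+\delta-e(I)\ \text{ if }I\subset(k,n].
\end{equation}

\medskip\noindent\emph{The total fluctuation.} Let $\Xi$ be the sum of $\Delta_j(\bm y)$ over all successful couples, where $j$ is the level and $\bm y$ the corner of the cell. On $\Omega$ all these corners satisfy $|\bm y|\le R\sqrt n$. Put $t_*=\lfloor\eta n/2\rfloor$, and condition on $\bm O$, the coins and the increments after $t_*$. This determines the successful couples, and $\bm y-\X_{t_*}$ for each of them. The vector $\X_{t_*}$ is independent of the conditioning variables and has density at most $Cn^{-d/2}$. Lemma \ref{spread}(i) and (\ref{first}) give
\[
E[\Xi\,I_\Omega]\le CC_R\kappa_n\sum_j\omega_j\le CC_R\kappa_n .
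\]
Hence $\Xi\le C_1\kappa_n$ on $\Omega$, except with probability $\beta$, for a constant $C_1=C_1(d,\eta,L,\beta)$.

\medskip\noindent\emph{Accurate guides.} Call a guide \emph{accurate} if it always satisfies $|k_j-k|\le8\ell_j$ for all $j$. Its left blocks lie in $(0,k]$ and include those counted by $N^-_{j,\bm y}$. Its right blocks lie in $(k,n]$ and include those counted by $N^+_{j,\bm y}$. So every kept pair is a successful couple, and exactly $N$ pairs are kept on the event of Lemma \ref{count}.

For a kept pair let $V=\bar M(I^+)-\bar M(I^-)$. By (\ref{shift}) and $\delta\le\tau/2$, its summand is at least
\[
\psi(V+\delta)-\frac{e(I^+)+e(I^-)}\tau\ \ge\ \psi(V)+\frac\delta\tau I\{|V|\le\tau/2\}-\frac{e(I^+)+e(I^-)}\tau .
\]
Under $\nu_{j,\bm y}\otimes\nu_{j,\bm y}$ the variable $V$ is symmetric, with $E|V|=\Delta_j(\bm y)$. By Lemma \ref{structure}(ii) and (\ref{noise}), the conditional mean of the summand is at least
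\[
f_j(\bm y)=\frac\delta\tau\Big(1-\frac{2\Delta_j(\bm y)}\tau\Big)-\frac1N
\]
for large $n$, because $n^{-1/8}/\tau=o(1/N)$. Suppose that $H\ge4C_1/b$. Then $\Xi\le C_1\kappa_n$ implies $2\Xi/\tau\le N/2$. By Lemma \ref{structure}(iii), with probability at least $1-4\beta$ the event $\Omega$ occurs and the accurate guide satisfies
\begin{equation}\label{drift}
S_n(\bm k)\ge\frac{\delta N}{2\tau}-1-\sqrt{2N\log(1/\beta)} .
\end{equation}

\medskip\noindent\emph{Constant guides.} The guide $(k,\dots,k)$ is accurate. If $\delta=A\rho_n$, then $\delta/\tau\to0$ and
\[
\frac{\delta N}{2\tau}\ge\frac{A\sqrt b}{2H}\sqrt N .
\]
For a known date $|\cG|=1$, so the right side of (\ref{drift}) exceeds the critical value if $A$ is large. This proves (i).

If $d=4$ and $\delta=A\rho^*_n$, then again $\delta/\tau\to0$, and
\[
\frac{\delta N}{2\tau}\ge\frac{A\sqrt b}{2H}\sqrt{N\log n}.
\]
Since $|\cG|\le n$, a large $A$ proves (ii) for $d=4$.

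\medskip\noindent\emph{The search.} Let $d\ge5$ and $A\ge H/2$. Then $H_1(k,A\rho_n^*)\subset H_1(k,\delta)$ with $\delta=\tau/2$, and the right side of (\ref{drift}) exceeds $N/5$ for large $n$. There are at most $C$ starting values, so
\[
\log|\cG|\le C+\log\sum_{i\le\gamma J}\binom Ji18^i\le C+\gamma J\log(18e/\gamma).
\]
Fix $\gamma$ with $2\gamma\log(18e/\gamma)\le b/36$. As $J\le\log n\le N/b$, the critical value is below $N/5$ for large $n$. It remains to construct an accurate guide whose dates coincide with those of some member of $\cG$, except on a part of $\Omega$ of probability at most $\beta$.

Call level $j$ \emph{good} if all its search blocks $I,I'\subset(k-68\ell_j,k+68\ell_j]$ satisfy
\[
|\bar M(I)-\bar M(I')|<\delta/4,\qquad e(I)<\delta/8 .
\]
This interval lies in $(\eta n/2,n]$. For fixed parameters, goodness is a function of the observations in the cores of the search blocks of level $j$.

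Start from the largest multiple $k_{J+1}$ of $16\ell_J$ that does not exceed $k$. Suppose that $|k_{j+1}-k|\le32\ell_j$. Then $I_{-8},\dots,I_9$ lie in the interval above, with $I_{-8}\subset(0,k]$ and $I_9\subset(k,n]$. If level $j$ is good, use the default choice. By (\ref{shift}) and $\tau/4=\delta/2$, inequality (\ref{rule}) fails for every $I_i\subset(0,k]$ and holds for every $I_i\subset(k,n]$. Hence $k<k_j\le k+5\ell_j$. If level $j$ is not good, choose the index for which $k-4\ell_j<k_j\le k$. In both cases $|k_j-k|\le8\ell_j=32\ell_{j-1}$, and induction defines an accurate guide.

If at most $\gamma J$ levels are not good, the dates of this guide, and hence its statistic, coincide with those of a member of $\cG$. Any two of the blocks in the definition of a good level are linked by at most $136$ adjacent blocks. By Lemma \ref{spread}(ii), (\ref{noise}) and Markov's inequality,
\[
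E\big[\#\{j:\ j\text{ is not good}\}\,I_\Omega\big]\le\frac C\delta\sum_{j=1}^J\big(C_R\,\omega_j+n^{-1/8}\big)\le\frac{CC_R\log n}H+o(1).
\]
Since $J\ge c\log n$, we can fix $H\ge4C_1/b$ so large that this is at most $\beta\gamma J$. A last application of Markov's inequality shows that the power is at least $1-5\beta=1-\alpha$.

The constants were chosen in the order $b,\gamma,H,A$, and they depend only on $d,\eta,L,\alpha$.
\end{proof}

\end{document}
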